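# Run Strings of Binary Sequences with a Zero Autocorrelation Zone

Claude

*Autonomous unpublished manuscript*

**Abstract**

By Cai's autocorrelation-run formula, the runs of a periodic binary sequence determine its autocorrelation. We ask in turn which run strings must occur, and which can occur, when the autocorrelation vanishes at the shifts $1,\dots,D$. For each $D\ge4$, exactly three run strings occur in all such sequences. If the period is at most $N$, where $D/\sqrt N\to\infty$ and $D/N\to0$, then the longest possible run has length $(\Lambda+o(1))\sqrt N$. Here $\Lambda=2/\mathcal C^+(2)$, and $\mathcal C^+$ is the Fourier optimization constant introduced by Carneiro, Milinovich and Soundararajan to bound prime gaps. In the same range we obtain the sharp constant, in variational form, for the dilates of any fixed run string.

## 1 Introduction

The symbols $s_i$ of a binary sequence $s$ will be written as $\pm1$. If $s$ has period $N$, not necessarily its least period, its *autocorrelation function* is

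$$C_s(t)=\sum_{i=0}^{N-1}s_is_{i+t}.\qquad(1.1)$$

We say that $s$ *has zone* $D$ if $C_s(1)=\cdots=C_s(D)=0$. Such sequences are known as ZCZ sequences. A *run* is a maximal string of equal symbols, and a *run string* $R_{a_1}\cdots R_{a_\ell}$ consists of consecutive runs of lengths $a_1,\dots,a_\ell$.

Runs and autocorrelation are the subjects of two of Golomb's randomness postulates [1, 2]. Cai [3] expressed $C_s$ through the numbers of run strings. He deduced that half of the runs of a sequence with constant out-of-phase autocorrelation have length 1, and that a circulant Hadamard matrix of order greater than 4 would need a run of length 2. Willms [4] treated the aperiodic autocorrelation, and Orozco López [5] considered families of sequences. On the basis of the formula, it was suggested in [6] that sequences with ideal autocorrelation are never far from the run postulate.

In this paper, we study how far a zero zone restricts the run structure. We show that it forces only the strings $R_1$, $R_2$ and $R_1R_1$, however wide it is. Our main result concerns the other end of the scale. When $D/\sqrt N\to\infty$ and $D/N\to0$, we determine asymptotically the largest dilate of a given run string that can occur with period at most $N$. For a single run, the answer is governed by the extremal problem that Carneiro, Milinovich and Soundararajan [7] used to bound prime gaps under the Riemann hypothesis. For primes that problem supplies an upper bound, while here it gives the exact constant.

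Most of the work lies in constructing sequences that reach the bound and whose autocorrelation vanishes exactly. We use Golay pairs and complementary sets [8, 9, 10], a familiar source of ZCZ sequences [11]. We pass from functions to words by random rounding, in the spirit of the work on generalized Sidon sets and difference sets in [12, 13]. For zones $D=O(\sqrt N)$ we find only the order of the longest run, and for cyclic difference sets we prove only upper bounds.

Section 2 collects the notation and some elementary facts. Section 3 states the three theorems and treats long runs. The explicit examples, which settle the case of short runs, are in Section 4, and Section 5 contains applications.

## 2 Preliminaries

### 2.1 Run Strings and Two Extremal Problems

Let $p=(a_1,\dots,a_\ell)$ be a composition of $a=a_1+\cdots+a_\ell$. We write $R^p=R_{a_1}\cdots R_{a_\ell}$ and $np=(na_1,\dots,na_\ell)$. The number of occurrences of $R^p$ in a period of $s$ is $\mathcal N_s(R^p)$. Let $M_p(N,D)$ be the largest $n$ such that $R^{np}$ occurs in some sequence with period at most $N$ and zone $D$, or $0$ if there is none. Thus $M_{(1)}(N,D)$ is the longest possible run.

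For $f\in L^1(\mathbb R)$, put $\hat f(\xi)=\int f(x)e^{-2\pi ix\xi}dx$ and $\tilde f(x)=f(-x)$.

**Definition 2.1** *Let $\mathcal F(p)$ be the set of integrable functions $f:\mathbb R\to[-1,1]$ that equal $(-1)^{j-1}$ on $[a_1+\cdots+a_{j-1},\,a_1+\cdots+a_j)$ for $j=1,\dots,\ell$. Define*

$$\kappa(p)=\inf_{f\in\mathcal F(p)}\|\hat f\|_\infty .$$

For $A>1$, the constant of [7, Extremal problem 2] is

$$\mathcal C^+(A)=\sup_F\frac1{\|F\|_1}\Big(F(0)-A\int_{|t|>1}(\hat F(t))_+\,dt\Big),\qquad(2.1)$$

where $F$ ranges over the nonzero, even, continuous, integrable real functions, and $x_\pm=\max(\pm x,0)$.

### 2.2 Words and Bundles

A *word* $(u_0,\dots,u_{d-1})$ of length $d$ is identified with $U(z)=\sum u_iz^i$. It is *binary* if its symbols are $\pm1$, and *ternary* if $0$ is also allowed. A binary word *contains* $R^p$ if it includes that string together with the two flanking symbols. We use the following notation.

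- $|U|^2=U(z)U(z^{-1})$. Its coefficient at $z^t$ is the aperiodic autocorrelation $A_U(t)$.
- $S(\mathcal U)=\sum_{U\in\mathcal U}|U|^2$, for a finite list $\mathcal U$ of words. Repetitions and unequal lengths are allowed.
- $\|E\|$ is the sum of the absolute values of the coefficients of a Laurent polynomial $E$.
- $U\circ X=U(z^m)X(z)$, where $m$ is the length of $X$.
- $I_m=1+z+\cdots+z^{m-1}$.

A list of binary words is *complementary* if $S(\mathcal U)$ is constant. The constant is then the total length of the words. For $m$ a power of 2, the Golay pairs are defined by $G_1=H_1=1$ and

$$G_{2m}=G_m+z^mH_m,\qquad H_{2m}=G_m-z^mH_m.$$

They satisfy $|G_m|^2+|H_m|^2=2m$.

**Definition 2.2** *A bundle is a list of binary words of one length, possibly zero, that splits into two halves of the same even size, each with sum zero. A balanced list is a union of bundles.*

The size and the total length of a balanced list are multiples of 4. If $U$ and $V$ have the same length, then $\langle U,V\rangle=(U,-U,V,-V)$ is a bundle with $S=2|U|^2+2|V|^2$.

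### 2.3 Observations

**Proposition 2.3** *For every Laurent polynomial $E(z)=E(z^{-1})$ with integer coefficients, there is a list $\mathcal V$ of binary words such that $E+S(\mathcal V)$ is constant.*

**Proof** Suppose that the leading term is $ez^t$ with $t\ge1$. Add $|e|$ words of length $t+1$ whose first and last symbols have product $-\operatorname{sgn}e$. This lowers the degree, and we repeat. □

**Proposition 2.4** *Let $X$ and $Y$ have periods at least $D$ and begin with the same $D$ symbols. Let a period of $s$ consist of a period of $X$ followed by a period of $Y$. Then the cyclic windows of length $D+1$ in $s$ are those of $X$ together with those of $Y$. In particular, $C_s(t)=C_X(t)+C_Y(t)$ for $1\le t\le D$.*

**Proof** A window that runs past the end of either part reads the same symbols as it would in that part continued periodically. □

**Proposition 2.5** *Let $x$ be a real sequence of period $N$ with $C_x(t)=c\le0$ for $1\le t\le D$, and put $E=C_x(0)-c$.*

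1. *If $x$ is binary and $1\le k\le D+1$, then every run has length at most $k-1+E/k$.*
2. *If $1\le L\le N-D$, then there are finitely supported weights $\omega_j\in[0,1]$, equal to $1$ for $0\le j<L$, such that for all real $\theta$,*

$$\Big|\sum_j\omega_jx_je^{-2\pi ij\theta}\Big|^2\le E\,\frac{D+L}{D+1}.$$

**Proof** For $1\le k\le D+1$, let $Z_h=\sum_{j=h}^{h+k-1}x_je^{-2\pi ij\theta}$. Then $|Z_h|$ has period $N$ in $h$, and

$$\sum_{h\bmod N}|Z_h|^2=Ek+c\,\Big|\sum_{j=0}^{k-1}e^{-2\pi ij\theta}\Big|^2\le Ek.\qquad(2.2)$$

For $\theta=0$, a run of length $L\ge k$ contributes at least $(L-k+1)k^2$ to the left side. This proves item 1.

For item 2, take $k=D+1$ and define the weights by

$$\sum_j\omega_jx_je^{-2\pi ij\theta}=\frac1{D+1}\sum_{h=-D}^{L-1}Z_h,$$

so that $(D+1)\omega_j$ counts the windows containing $j$. The $D+L$ indices $h$ are distinct modulo $N$. The bound follows from (2.2) and the Cauchy–Schwarz inequality. □

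## 3 Main Result

Our answer consists of three theorems. Let $\nu(N)$ be the number of ones in the binary expansion of $N$.

**Theorem 3.1** *Fix a composition $p$. If $N\to\infty$, $D/\sqrt N\to\infty$ and $D/N\to0$, then*

$$M_p(N,D)=\Big(\frac1{\kappa(p)}+o(1)\Big)\sqrt N.\qquad(3.1)$$

*If also $4\mid N$ and $D\nu(N)/N\to0$, the same holds when the period is required to be exactly $N$.*

The last condition covers $D=o(N/\log N)$ for all multiples of 4, and $D=o(N)$ for powers of 2.

**Theorem 3.2** *The constant $\Lambda=1/\kappa((1))$ for the longest run satisfies*

$$\Lambda=\frac2{\mathcal C^+(2)},\qquad \frac43\le\Lambda<1.64.\qquad(3.2)$$

**Theorem 3.3** *Let $D\ge4$. The run strings that occur in every binary sequence with zone $D$ are exactly $R_1$, $R_2$ and $R_1R_1$. Every such sequence of period $N$ satisfies*

$$\mathcal N_s(R_1)=\frac N4,\qquad \frac N{16}\le\mathcal N_s(R_2)=\mathcal N_s(R_1R_1)\le\frac{3N}{16},\qquad(3.3)$$

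*and each of the two bounds is attained by some sequence with zone $D$.*

The two equalities in (3.3) are due to Cai [3]. Theorem 3.3 and the numerical bounds in (3.2) are proved in Section 4. Rescaling gives $\kappa(p)\ge a_1\kappa((1))$, so Theorem 3.2 also shows that $\kappa(p)>0$.

We prepare the proof of Theorem 3.1 in several steps. The first lemma turns a balanced list into a ZCZ sequence, at a cost of $O(D)$ symbols per word.

**Lemma 3.4** *Let $\mathcal U$ be a balanced list of $r>0$ words with total length $T$, and suppose that the coefficients of $S(\mathcal U)$ at $z,\dots,z^D$ vanish. Let $P\ge2D$ be a power of 2. Then some sequence of period $T+2rP$ and zone $D$ contains every word of $\mathcal U$, up to sign.*

**Proof** Write $\mathcal U=(V_1,\dots,V_r)$, $G=G_P$ and $H=H_P$. Put $\sigma_j=1$ or $-1$ according as $V_j$ lies in the first or the second half of its bundle. Let $\epsilon_j=\sigma_1\cdots\sigma_j$. Since $r/2$ is even, $\epsilon_r=\epsilon_0=1$. Consider the periodic sequence

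$$X=(\epsilon_0G,\ \epsilon_0V_1,\ \epsilon_1G,\ \epsilon_1V_2,\ \dots,\ \epsilon_{r-1}G,\ \epsilon_{r-1}V_r).$$

Let $1\le t\le D$. Two positions at distance $t$ lie in exactly one of the segments $\epsilon_{j-1}(G,V_j,\sigma_jG)$, unless they belong to the same copy of $G$, in which case they lie in two. Hence

$$C_X(t)=\sum_{j=1}^rA_{(G,V_j,\sigma_jG)}(t)-rA_G(t).$$

Over a bundle of words of length $d$, the sums $\sum V_j$, $\sum\sigma_jV_j$ and $\sum\sigma_j$ all vanish. Thus, over that bundle,

$$\sum_j\big|G+z^PV_j+\sigma_jz^{P+d}G\big|^2=\sum_j\big(2|G|^2+|V_j|^2\big).$$

It follows that $C_X(t)=rA_G(t)$.

The same construction with $H$ and $r$ empty words gives a sequence $Y$ of period $rP$ with $C_Y(t)=rA_H(t)=-rA_G(t)$. The words $G$ and $H$ share their first $P/2\ge D$ symbols, so Proposition 2.4 completes the proof. □

The next lemma dilates a list by an arbitrarily large factor while only doubling its size. It uses the Golay recursion with permuted delays, as in [9].

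**Lemma 3.5** *Let $\mathcal U$ be a balanced list of $r$ nonempty words, and let $m\ge2$ be a power of 2. There is a balanced list $\mathcal U'$ of $2r$ words with*

$$S(\mathcal U')(z)=m^2S(\mathcal U)(z^m)$$

*such that, for each $U\in\mathcal U$, some word of $\mathcal U'$ begins with $U\circ I_m$.*

**Proof** It suffices to treat one bundle, with words of length $d$. Write $m=2^J$. Starting from $Y=Y'=1$, apply the step $(Y,Y')\mapsto(Y+z^eY',\,Y-z^eY')$ for the $2J-1$ exponents

$$e=1,\ dm,\ 2,\ 2dm,\ \dots,\ 2^{J-2},\ 2^{J-2}dm,\ 2^{J-1},$$

in this order. For $J=1$ there is only the exponent 1.

Each step doubles $|Y|^2+|Y'|^2$, so the final value is $m^2$. The subset sums of the exponents are the distinct numbers $i+jdm$ with $0\le i<m$ and $0\le j<m/2$. The final $Y$ and $Y'$ have coefficients $\pm1$ at these positions and $0$ elsewhere.

After a step with $e\ge m$, both polynomials agree with the previous $Y$ in degrees below $m$. By induction, after the step with the small exponent $2^i$, the part of $Y$ in degrees below $m$ is $I_{2^{i+1}}$. At the end it is $I_m$.

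Consequently $U(z^m)Y$ and $U(z^m)Y'$ are binary words of length $dm^2/2$, and the first begins with $U\circ I_m$. Both depend linearly on $U$, so the bundle gives two bundles with the required value of $S$. □

We now build a list from a function in $\mathcal F(p)$. A square root in the convolution algebra, as in the Wiener–Lévy theorem, first converts the bound on $\hat f$ into an $L^1$ bound on autocorrelations.

**Lemma 3.6** *Let $\beta>\kappa(p)$. There are integers $K>a$ and $\rho\ge1$, a function $f\in\mathcal F(p)$ and a measurable function $g:\mathbb R\to[-1,1]$, both vanishing outside $[-K,K]$, such that*

$$\|f*\tilde f+2\rho\,g*\tilde g\|_1<\beta^2.$$

**Proof** Choose $f\in\mathcal F(p)$ and $\alpha$ with $\|\hat f\|_\infty<\alpha<\beta$, and put $\psi=f*\tilde f$. The spectral radius formula in $L^1(\mathbb R)$ gives $\|\psi^{*j}\|_1^{1/j}\to\|\hat f\|_\infty^2<\alpha^2$. Hence the series

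$$\mu=\alpha\sum_{j\ge0}\binom{1/2}{j}(-\alpha^{-2})^j\psi^{*j},$$

in which $\psi^{*0}=\delta$ is the unit mass at 0, converges to a finite real even measure with $\mu*\mu=\alpha^2\delta-\psi$.

Let $\chi=\eta^{-1}\mathbf 1_{[0,\eta]}$ and $g_0=\mu*\chi$. Then $g_0$ is bounded and integrable, and

$$\|\psi+g_0*\tilde g_0\|_1\le\alpha^2+\|\psi-\psi*\chi*\tilde\chi\|_1<\beta^2$$

for small $\eta$. The strict inequality survives when $f$ and $g_0$ are cut off outside a large interval $[-K,K]$. Finally, take $g=g_0/\sqrt{2\rho}$ with $\rho$ large. □

**Lemma 3.7** *Let $\phi:\mathbb R\to[-1,1]$ be measurable and vanish outside $[-K,K]$. For each $n$ there is a binary word $x=(x_i)_{-Kn\le i<Kn}$ that agrees with $\phi$ on every cell $[i/n,(i+1)/n)$ where $\phi$ is identically $1$ or identically $-1$, and such that*

$$\sum_{t\in\mathbb Z}\big|A_x(t)-n(\phi*\tilde\phi)(t/n)\big|=o(n^2)\qquad(n\to\infty).$$

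**Proof** Let $\phi_i$ be the mean of $\phi$ on the $i$th cell, and choose independent signs $x_i$ with expectations $\phi_i$. For $t\ne0$, the expectation of $A_x(t)$ is $b_t=\sum_i\phi_i\phi_{i+t}$. Its variance is at most $6Kn$, since each product $x_ix_{i+t}$ is independent of all but two of the others. Also $|A_x(0)-b_0|\le2Kn$. Hence some outcome satisfies

$$\sum_t|A_x(t)-b_t|=O(n^{3/2}).$$

Let $\phi^{(n)}$ be the step function with values $\phi_i$. Then $b_t=n(\phi^{(n)}*\tilde\phi^{(n)})(t/n)$. Since $\phi^{(n)}\to\phi$ in $L^2$, these convolutions converge uniformly to $\phi*\tilde\phi$. Only $O(n)$ values of $t$ contribute, so the lemma follows. □

**Proposition 3.8** *Let $\beta>\kappa(p)$. For all large $n$ there are binary words $w,v$ and ternary words $u_1,\dots,u_k$, all of the same length, with the following properties.*

1. *$w$ contains $R^{np}$;*
2. *$w+v+2\sum_ju_j=0$;*
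3. *$|w|^2+|v|^2+2\sum_j|u_j|^2$ is a constant $B$, with $4\mid B$ and $B<\beta^2n^2$.*

**Proof** Take $f,g,K,\rho$ from Lemma 3.6. Applying Lemma 3.7 to $f$, $0$ and $g$ gives words $w$, $v$ and $y$ of length $2Kn$. Change at most two symbols of $w$, to supply the flanking symbols needed in item 1. Change at most one symbol of $v$, so that $4\mid w(1)+v(1)$. These changes affect the sums in Lemma 3.7 by $O(n)$.

Put

$$E=|w|^2+|v|^2+2\rho|y|^2=\sum_te_tz^t.$$

All $e_t$ are even, since $w$ and $v$ have the same length. The function $f*\tilde f+2\rho\,g*\tilde g$ is continuous and has compact support, so convergence of its Riemann sums gives

$$\|E\|=\big(\|f*\tilde f+2\rho\,g*\tilde g\|_1+o(1)\big)n^2.$$

We choose the words $u_j$, padded with zeros to length $2Kn$, in three groups.

The first group consists of $\rho$ copies of $y$. With these, the expression in item 3 equals $E$.

The second group contains, for each $1\le t<2Kn$, exactly $|e_t|/2$ words $\pm(1-\operatorname{sgn}(e_t)z^t)$, with alternating outer signs. For this $t$ they add $2|e_t|-e_t(z^t+z^{-t})$ to the expression. After all these words have been added, it is the constant $\|E\|$.

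At this point $(w+v)/2+\sum u_j$ is an integer polynomial of norm $O(n)$, because the words of the second group cancel in pairs, with at most one left over for each $t$. The third group consists of $O(n)$ monomials $\pm z^i$ that cancel this polynomial. This gives item 2. Each monomial adds 2 to the constant, so $B=\|E\|+O(n)<\beta^2n^2$ for large $n$.

Finally, $B=4Kn+2\sum_j\|u_j\|$, and

$$\sum_j\|u_j\|\equiv\sum_ju_j(1)=-\frac{w(1)+v(1)}2\equiv0\pmod 2.$$

Hence $4\mid B$. □

It remains to fill the zeros of the ternary words. After a dilation, this can be done at negligible cost.

**Proposition 3.9** *Fix words as in Proposition 3.8. There is a constant $c$ such that, for every power of two $m\ge2$, the word $w\circ I_m$ belongs to a balanced complementary list of nonempty words with total length $Bm^2+cm$.*

**Proof** Write $I,G,H$ for $I_m,G_m,H_m$. Let $h_j$ be the word equal to 1 at the zeros of $u_j$ and to 0 elsewhere. Consider the two lists of $2k+2$ binary words

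$$w\circ I,\quad v\circ I,\quad u_j\circ I\pm h_j\circ G\qquad(1\le j\le k),$$

$$w\circ G,\quad v\circ G,\quad u_j\circ G\pm h_j\circ H\qquad(1\le j\le k).$$

Each has sum zero by item 2, so together they form a bundle. Let $Q=\sum_j|h_j|^2$. The cross terms cancel in each $\pm$ pair, and item 3 shows that this bundle has

$$S=B|I|^2+B|G|^2+4m\,Q(z^m).\qquad(3.4)$$

We complete each of the three terms to a constant.

The rows $X$ of the Sylvester–Hadamard matrix of order $m$ satisfy $\sum_X|X|^2=m^2$, because its columns are orthogonal. Add $B/4$ copies of $\langle X,X\rangle$ for each row $X\ne I$. The first term becomes $Bm^2$.

Add $B/4$ copies of $\langle H,H\rangle$. The second term becomes $2Bm$.

By Proposition 2.3, there is a list $\mathcal V$, independent of $m$, for which $Q+S(\mathcal V)$ is a constant $c'$. Add $\langle V\circ G,V\circ H\rangle$ for each $V\in\mathcal V$. The third term becomes $4c'm$, and the result holds with $c=2B+4c'$. □

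**Proof of Theorem 3.1:**

*Upper bound.* Let $s$ have period $N'\le N$ and zone $D$, so that $N'>D$. Suppose that $R^{np}$ occurs in $s$. After a shift and a change of sign, it occupies the positions $0,\dots,na-1$ and starts with $+1$.

Item 1 of Proposition 2.5, with $k=\lceil\sqrt N\rceil$, gives $n\le2\sqrt N=o(D)$. For large $N$ we may therefore apply item 2 with the zone $D'=\lfloor D/2\rfloor$ and with $L=na$. The function $f(x)=\omega_{\lfloor nx\rfloor}s_{\lfloor nx\rfloor}$ belongs to $\mathcal F(p)$, and

$$|\hat f(\xi)|\le\frac1n\Big|\sum_j\omega_js_je^{-2\pi ij\xi/n}\Big|.$$

Thus

$$\kappa(p)^2n^2\le N\,\frac{D'+na}{D'+1}=(1+o(1))N.$$

*Lower bound.* Here we use only $D=o(N)$. Fix $\beta>\kappa(p)$ and $0<\varepsilon<1$. Choose $n_0>1/\varepsilon$ so that Proposition 3.8 applies for all $n\ge n_0$. By Proposition 3.9, there is a power of two $m_0$ with the following property. For each $n_0\le n<2n_0$, some balanced complementary list $\mathcal U_n$ has total length at most $(\beta nm_0)^2$ and has a word containing $R^{nm_0p}$. These finitely many lists do not depend on $N$.

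For large $N$, put $x=(1-\varepsilon)\sqrt N/\beta$. Choose the power of two $m$ with $n_0\le x/(m_0m)<2n_0$, and let $n=\lfloor x/(m_0m)\rfloor$. Then $n_1=nm_0m$ satisfies $(1-\varepsilon)x\le n_1\le x$.

Lemma 3.5 turns $\mathcal U_n$ into a balanced complementary list of $r_0=O(1)$ words. One of them contains $R^{n_1p}$, and their total length is

$$T_0\le(\beta n_1)^2\le(1-\varepsilon)^2N.$$

Apply Lemma 3.4 with $2D\le P<4D$. The resulting period is $T_0+O(D)$, which is at most $N$ for large $N$. Hence $M_p(N,D)\ge(1-\varepsilon)^2\sqrt N/\beta$, and (3.1) follows.

*Exact period.* Assume also that $4\mid N$ and $D\nu(N)=o(N)$. Put

$$b=\nu(N)+\lceil\log_2(N/P)\rceil,\qquad r=r_0+4b.$$

Then $rP=o(N)$, so for large $N$ the number $T_1=N-T_0-2rP$ is a positive multiple of 4.

The power of two $m^2$ divides $T_0$ and has order $N$. Hence $P\mid T_0$ for large $N$, and $T_1\equiv N\pmod P$. Since also $T_1<N$, we get $\nu(T_1)\le b$.

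For each term $4\cdot2^i$ in the binary expansion of $T_1$, add the bundle $\langle G_{2^i},H_{2^i}\rangle$ to the list. Then add bundles of empty words until there are $r$ words. Lemma 3.4 now gives the period $T_0+T_1+2rP=N$. □

To identify the constant for a single run, we use the following duality. Test functions of this kind are used in [7, Section 4] to obtain upper bounds. We need to know that they lose nothing.

**Proposition 3.10** *For $A>1$, the constant $\mathcal C^+(A)$ is the infimum of $\|\hat f\|_\infty$ over all integrable $f:\mathbb R\to[1-A,1]$ that equal $1$ on $[-1,1]$.*

**Proof** Call the infimum $\Phi$. In (2.1) we may assume that $\hat F$ is integrable [7, Section 4.1]. For an admissible $f$ we have $f\hat F\ge\hat F-A(\hat F)_+$ outside $[-1,1]$. Hence

$$F(0)-A\int_{|t|>1}(\hat F)_+\le\int f\hat F=\int\hat fF\le\|\hat f\|_\infty\|F\|_1.$$

So $\Phi\ge\mathcal C^+(A)$. Taking $F$ to be the Fejér kernel shows that $\Phi\ge1$.

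Conversely, the transforms of the even admissible functions form a convex set in the space of real even functions in $C_0(\mathbb R)$. This set misses the open ball of radius $\Phi$ about 0. By the Hahn–Banach and Riesz theorems, there is a real even measure $\mu$ of total variation 1 such that

$$\int f\hat\mu=\int\hat f\,d\mu\ge\Phi$$

for all even admissible $f$.

On $1<|t|<R$, choose $f=1-A$ where $\hat\mu>0$ and $f=1$ elsewhere. Put $f=0$ for $|t|\ge R$. Letting $R\to\infty$, we obtain

$$\int_{-1}^1\hat\mu-\int_{|t|>1}\big((A-1)(\hat\mu)_++(\hat\mu)_-\big)\ge\Phi.\qquad(3.5)$$

In particular, $\hat\mu$ is integrable. Thus $\mu$ has a continuous even density $F$ with $\|F\|_1=1$ and $F(0)=\int\hat\mu$. The left side of (3.5) equals $F(0)-A\int_{|t|>1}(\hat F)_+$, so $\mathcal C^+(A)\ge\Phi$. □

Taking $A=2$ and rescaling $[-1,1]$ to $[0,1]$ gives $\mathcal C^+(2)=2\kappa((1))$. This is the identity in Theorem 3.2.

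## 4 Examples

The first example completes the proof of Theorem 3.2.

**Example 4.1** *We have $1.22<\mathcal C^+(2)\le3/2$.*

**Proof** Let $F(x)=F_0(4x/3)$, where $F_0(x)=\cos(2\pi x)/(1-16x^2)$. By the computation in [7, Section 4.3.1], the quotient in (2.1) for $A=2$ is

$$\tfrac43\,c_0\big(2\sin\tfrac{3\pi}8-1\big)>1.22,\qquad c_0=1/\|F_0\|_1=1.07995\ldots$$

For the upper bound, let $f=1$ on $[-1,1]$, $f=-1$ for $1<|x|\le5/4$, and $f=0$ elsewhere. With $u=\pi\xi/2$ and $c=\cos u$,

$$\hat f(\xi)=\frac{4\sin4u-2\sin5u}{4u}=\big(6-8(2c^2-c-1)^2\big)\frac{\sin u}{4u}.$$

For $|u|\ge1$, the first expression has modulus at most $3/2$. For $|u|\le1$, we have $0\le c\le1$ and $|2c^2-c-1|\le9/8$, so the second expression has modulus at most $3/2$. Now apply Proposition 3.10. □

The examples for Theorem 3.3 come from one construction. Let $\mathcal U=(U_1,\dots,U_k)$ be a list of nonempty binary words. Take a de Bruijn sequence of order $D+1$ over the alphabet $\{\pm1\}^k$, which has period $q=2^{k(D+1)}$. Replace each letter $(\sigma_1,\dots,\sigma_k)$ by $(\sigma_1U_1,\dots,\sigma_kU_k)$, and call the result $s(\mathcal U)$.

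For each starting index modulo $k$, the signs of $D+1$ consecutive words are uniformly distributed over a period. Products of symbols from different words therefore cancel, and

$$C_{s(\mathcal U)}(t)=q\sum_jA_{U_j}(t)\qquad(1\le t\le D).\qquad(4.1)$$

In particular, $s(\mathcal U)$ has zone $D$ when $\mathcal U$ is complementary.

Let $[b_1,b_2,\dots]$ denote the word that starts with $+$ and has run lengths $b_1,b_2,\dots$. Table I lists the words we need.

**Table I:** *The values $A_U(t)$. Blank entries are zero.*

| $U$ | $t=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $[2]$ | 1 | | | | | | | |
| $[1,1]$ | −1 | | | | | | | |
| $[3]$ | 2 | 1 | | | | | | |
| $[1,2]$, $[2,1]$ | 0 | −1 | | | | | | |
| $[1,1,1]$ | −2 | 1 | | | | | | |
| $[4,1,1]$ | 1 | 2 | 1 | 0 | 1 | | | |
| $[3,1,1,1]$ | −1 | 2 | −1 | 0 | −1 | | | |
| $[5,2,1,1]$ | 2 | 1 | 2 | −1 | −2 | −1 | 0 | −1 |
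| $[3,2,1,1,1,1]$ | −2 | 1 | −2 | −1 | 2 | −1 | 0 | −1 |
| $[3,2,2,1,1]$ | 0 | −3 | 0 | 1 | 0 | 1 | 0 | 1 |

The table shows that each of the four lists below is complementary.

**Example 4.2** *For $\mathcal U=([2],[1,1])$, the sequence $s(\mathcal U)$ avoids $R_1R_1R_1$, $R_2R_2$ and every $R_i$ with $i\ge5$.*

**Proof** Five consecutive symbols include two adjacent whole words, one constant and one not. So they are neither constant nor alternating. An occurrence of $R_2R_2$ would give the symbols $\pm(-,+,+,-,-,+)$. In either alignment, these include two adjacent words of the same kind, which is impossible. □

**Example 4.3** *For $\mathcal U=([1,2],[2],[2],[2],[2],[2,1],[1,1,1],[1,1,1])$, the sequence $s(\mathcal U)$ avoids $R_3$. For $\mathcal U=([1,2],[3],[2,1],[1,1,1])$, it avoids $R_4$.*

**Proof** In the first list, a junction can merge two runs of length 1, and otherwise merges only runs of length 2. Every run therefore has length 1 or even length. In the second list, the possible merged lengths are $1+1$, $2+3$, $3+2$ and $2+3+2$. □

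**Example 4.4** *For*

$$\mathcal U=([4,1,1],\ [3,1,1,1],\ [5,2,1,1],\ [3,2,1,1,1,1],\ [3,2,2,1,1],\ [3,2,2,1,1]),$$

*the sequence $s(\mathcal U)$ avoids $R_1R_2$. Its reverse avoids $R_2R_1$.*

**Proof** Every word starts with a run of length at least 3 and ends with a run of length 1. So each $R_2$ in the sequence is an interior run of a word, and there it follows a run of length at least 2. □

**Proof of Theorem 3.3:**

Let $s$ have zone $D\ge4$, and put $W_i=s_is_{i+1}s_{i+2}s_{i+3}$. The indicator of $R_2$ at the positions $i+1,i+2$ is

$$\tfrac18(1-s_is_{i+1})(1+s_{i+1}s_{i+2})(1-s_{i+2}s_{i+3}).$$

Expand it and sum over $i$, and do the same for $R_1$ and $R_1R_1$. Since $C_s(1)=C_s(2)=C_s(3)=0$, we get

$$4\mathcal N_s(R_1)=N,\qquad 8\mathcal N_s(R_2)=8\mathcal N_s(R_1R_1)=N+\sum_iW_i.$$

Now $\sum_iW_iW_{i+1}=C_s(4)=0$. Hence $W_i+W_{i+1}=0$ for exactly half of the indices, and $|\sum_iW_i|\le N/2$. This proves (3.3), so the three strings always occur.

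Any other run string contains some $R_i$ with $i\ge3$, or one of $R_1R_2$, $R_2R_1$, $R_2R_2$ and $R_1R_1R_1$. It is therefore avoided by one of the sequences in Examples 4.2–4.4.

In Example 4.2, half of the windows of length 4 consist of two whole words and have $W_i=-1$. On the other windows the values $W_i$ sum to zero, by the uniform distribution of the signs. Thus $\sum W_i=-N/2$, and the lower bound is attained.

For the upper bound, let $X=s(([2]))$ and $Y=s(([1,1]))$. By the same reasoning, in each of them $\sum W_i$ is half the period. By (4.1), $C_X(t)+C_Y(t)=0$ for $1\le t\le D$. Both sequences contain the word $(+,+,-,-,+,+,\dots)$ of length $D$. Shift them to start with this word and apply Proposition 2.4. The resulting sequence has zone $D$ and $\sum W_i=N/2$. □

## 5 Applications

We finish with consequences for narrow zones and for difference sets.

### 5.1 ZCZ Sequences

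The next result shows that $D\asymp\sqrt N$ is the point beyond which a wider zone no longer reduces the order of the longest run.

**Theorem 5.1** *If $N\to\infty$ and $1\le D=o(N)$, then $M_{(1)}(N,D)$ lies between two positive absolute multiples of $\sqrt N+N/D$.*

**Proof** The upper bound is item 1 of Proposition 2.5, with $k=\min(D,\lceil\sqrt N\rceil)$. The construction for Theorem 3.1 gives a run of length at least $(\Lambda-o(1))\sqrt N$ whenever $D=o(N)$. This suffices for $D\ge\sqrt N/20$.

For smaller $D$, choose a power of two $m\ge2$ with $D\le m\le2D$, and put $k=\lfloor N/(4m^2)\rfloor-6$. Let $U=[1,k,1]$. The bundle $\langle U(z),U(-z)\rangle$ has no odd powers of $z$ in its polynomial $S$. After Lemma 3.5, the coefficients of $S$ at $z,\dots,z^{2m-1}$ vanish.

Lemma 3.4 with $P=2m$ now gives a sequence with zone $D$ and period $4(k+2)m^2+32m\le N$. It has a run of length

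$$km\ge\frac N{8D}-14D\ge0.09\,\frac ND.\qquad\square$$

### 5.2 Cyclic Difference Sets

The upper bound extends to difference sets of any density, and the density determines the parameter of $\mathcal C^+$.

**Theorem 5.2** *Let $\Delta\subset\mathbb Z_v$ be a $(v,k,\lambda)$-cyclic difference set with $0<k<v$, and put $A=v/k$. If $\Delta$ misses $L\ge1$ consecutive residues, then*

$$L\sqrt{1-L/v}\le\frac{2A}{\mathcal C^+(A)}\sqrt{k-\lambda}.$$

**Proof** We may assume that the missing residues are $0,\dots,L-1$. Let $x_j=1-A$ for $j\in\Delta$, and $x_j=1$ otherwise. Then $C_x(0)=A^2k-v$, and $C_x(t)=c=A^2\lambda-v$ for $t\not\equiv0\pmod v$. Since $\sum x_j=0$, we have $c<0$.

Apply item 2 of Proposition 2.5 with $D=v-L$ and $E=A^2(k-\lambda)$. Define $f(y)=\omega_jx_j$, where $j=\lfloor L(y+1)/2\rfloor$. This function is admissible in Proposition 3.10, so

$$\mathcal C^+(A)\le\|\hat f\|_\infty\le\frac{2A}{L}\sqrt{\frac{(k-\lambda)\,v}{v-L+1}}.\qquad\square$$

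**Corollary 5.3** *In a binary sequence of period $N$ whose out-of-phase autocorrelation coefficients all equal $-1$, every run has length at most $\Lambda\sqrt N+O(1)$.*

**Proof** Let $L$ be the length of a run. Item 1 of Proposition 2.5 gives $L=O(\sqrt N)$. Item 2 with $D=N-L$, used as in the proof of Theorem 3.1, then gives

$$L^2\le\Lambda^2\,\frac{(N+1)N}{N-L+1}=\Lambda^2N+O(\sqrt N).\qquad\square$$

By Theorem 3.1, the constant $\Lambda$ is best possible when one assumes only that the autocorrelation vanishes on a zone of width $o(N)$. We do not claim that difference sets attain it.

## References

[1] S. W. Golomb, *Shift Register Sequences*, Holden-Day, San Francisco, 1967.

[2] S. W. Golomb, *On the classification of balanced binary sequences of period $2^n-1$*, IEEE Trans. Inf. Theory, vol. 26, pp. 730–732, 1980.

[3] K. Cai, *Autocorrelation-run formula for binary sequences*, arXiv:0909.4592, 2009.

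[4] J. Willms, *Autocorrelations of binary sequences and run structure*, arXiv:1206.4572, 2012.

[5] R. Orozco López, *Schur ring, run structure and periodic compatible binary sequences*, arXiv:1807.10849, 2018.

[6] M. J. Khojasteh, M. H. Shoreh and J. A. Salehi, *Circulant matrix representation of PN-sequences with ideal autocorrelation property*, arXiv:1612.03560, 2016.

[7] E. Carneiro, M. B. Milinovich and K. Soundararajan, *Fourier optimization and prime gaps*, Comment. Math. Helv., vol. 94, pp. 533–568, 2019. Section numbers refer to arXiv:1708.04122.

[8] M. J. E. Golay, *Complementary series*, IRE Trans. Inf. Theory, vol. 7, pp. 82–87, 1961.

[9] S. Z. Budišin, *New complementary pairs of sequences*, Electronics Letters, vol. 26, pp. 881–883, 1990.

[10] C.-C. Tseng and C. L. Liu, *Complementary sets of sequences*, IEEE Trans. Inf. Theory, vol. 18, pp. 644–652, 1972.

[11] X. Deng and P. Fan, *Spreading sequence sets with zero correlation zone*, Electronics Letters, vol. 36, pp. 993–994, 2000.

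[12] J. Cilleruelo, I. Ruzsa and C. Vinuesa, *Generalized Sidon sets*, Adv. Math., vol. 225, pp. 2786–2807, 2010.

[13] N. Kravitz, *Generalized difference sets and autocorrelation integrals*, arXiv:2004.06611, 2020.
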